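# Only Delegation Can Be Learned Efficiently: The Minimax Regret of Teams with Private Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Humans and machines often reach a decision together, although each sees different information and has its own decision rules to choose from. We ask which such teams can learn efficiently. We answer this for any number of players, any finite form of interaction and any finite policy spaces. Say that a team *delegates* if coarse information about each member's move leaves a single member in control of the action. Let $h$ be the number of bits needed to report this coarse information for all policies at once. For a fixed form of interaction and $B\ge1$ bits of conversation per round, the minimax regret is $\min\{T,\sqrt{T(1+h/B)}\}$, up to logarithmic factors. The lower bound holds against all protocols, including those that signal through actions. The algorithm learns who should decide while every member learns how to decide. Only the coarse information has to be transparent, and this requirement cannot be dropped.

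## 1 Introduction

There are many ways to share a decision between humans and machines. For example:

1. A screening program settles some cases and refers the others to a doctor.
2. A program reports a risk score, and a judge weighs it against what she heard in court.
3. Several specialists and programs exchange opinions and then vote.

In each case the participants see different information, and all of them have to learn. Whoever designs such a system would like to know whether it can be learned from a reasonable number of cases.

Bordt and von Luxburg (2022) formalized the problem as a contextual bandit with two players. They showed that the regret can grow polynomially in the number of policies, whereas a single decision maker pays only its logarithm. They recovered logarithmic dependence under *policy space independence*. This condition holds when a fixed rule allocates each case to one player, but in general it fails once that rule is learned. They observed that much of the applied literature relies on allocation and deferral, and asked whether weaker assumptions permit efficient learning.

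We give a necessary and sufficient condition on the policy spaces for efficient learning under all distributions. It shows that allocation rules can be learned, and that allocation, suitably generalized, is the only route to efficiency. Our contributions are as follows.

- We define the *delegation complexity* $h$ of a team and prove that it determines the minimax regret (Theorem 2). It also characterizes efficient learning in the original two-player model, which has no conversation (Corollary 3).
- We prove a structure theorem. Either a team can delegate cheaply, or two of its members face a large search problem that no protocol solves quickly (Theorems 5 and 6).
- We give a $\sqrt T$ algorithm for every team that delegates (Theorem 7). It applies even when no member can briefly describe what her own policies would do.
- We separate opacity from private information. On some policy spaces the former is exponentially more harmful than the latter (Proposition 8).

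## 2 The model: Every player moves, and a rule turns the moves into an action

### 2.1 Formal setup

There are $m\ge2$ players and a set $A$ of $K\ge2$ actions. Player $u$ has a context space $\mathcal X_u$, a set $S_u$ of at most $q$ moves ($q\ge2$), and a finite policy space $\Pi_u\subseteq S_u^{\mathcal X_u}$. A known rule $\Phi:S_1\times\dots\times S_m\to A$ determines the action. Let $\Pi=\Pi_1\times\dots\times\Pi_m$ and $N=|\Pi|$. A joint policy $\pi=(f_1,\dots,f_m)$ takes the action $\pi(x)=\Phi(f_1(x_1),\dots,f_m(x_m))$. We assume that two joint policies disagree on some context.

In round $t=1,\dots,T$:

1. Contexts $x_t$ and rewards $Y_t\in[0,1]^A$ are drawn from an unknown distribution $\mathcal D$, independently of the past. Player $u$ sees only $x_{t,u}$.
2. Each player chooses any move, possibly at random.
3. The moves, the action $a_t$ and the reward $Y_t(a_t)$ are revealed.
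4. The players broadcast $B$ bits in total. The public record determines who speaks next.

The minimax regret of the team is
$$R_T=\inf_{\text{algorithms}}\ \sup_{\mathcal D}\ \Big(T\max_{\pi\in\Pi}\mathbb E\,Y(\pi(x))-\mathbb E\sum_{t}Y_t(a_t)\Big).$$
The policy spaces are fixed here, and the algorithm may depend on them. Throughout, $c_0,C>0$ are universal constants, $\log$ is to base 2, and $\Lambda=\log(2mqKNT)$.

### 2.2 Remarks on the modelling assumptions

**The advice model.** In the model of Bordt and von Luxburg, the machine sends one of $M\ge2$ recommendations $r\in\mathcal R$, and the human then acts. This is the case $S_1=\mathcal R$, $S_2=A^{\mathcal R}$, $\Phi(r,s)=s(r)$ and $B=0$. The human's move is her table of responses. In their model this table stays hidden. Our results cover both versions, because our algorithm never looks at it.

**Longer interactions.** Any finite dialogue, chain of advisers or vote fits the model. A move is then a complete contingent plan for that interaction.

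**Signalling.** Players need not follow their policies. They may use moves to encode past observations according to a protocol agreed in advance.

## 3 Delegation complexity determines the regret

Call a move of player $u$ *used* if it equals $f(x_u)$ for some $f\in\Pi_u$ and some $x_u$.

**Definition 1 (Delegation complexity).** A *delegation scheme* partitions the used moves of each player into blocks, such that on every box $c=c_1\times\dots\times c_m$ of blocks, $\Phi$ depends on the move of at most one player. The *signature* of a context is
$$\theta_u(x_u)=\big(\text{the block that contains }f(x_u)\big)_{f\in\Pi_u}.$$
Let $\Theta_u$ be the set of signatures of player $u$. The *delegation complexity* $h$ is the minimum of $\sum_u\log|\Theta_u|$ over all schemes.

In Example 1, the program has the blocks "decide" and "refer", and the doctor has a single block. The program's signature lists the policies that would refer the case. It says nothing about anybody's diagnosis. At the other extreme, singleton blocks always form a scheme, in which everybody discloses all advice.

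Let $\kappa=mq^2$. In the advice model one may instead take $\kappa=M^2K^4$.

**Theorem 2 (Minimax regret of every team).** For all $B\ge1$ and $T\ge1$,
$$c_0\min\Big\{T,\sqrt{T\Big(1+\frac{h}{\kappa\Lambda^3B}\Big)}\Big\}\ \le\ R_T\ \le\ C(mK)^{3/2}\Lambda^{5/2}\sqrt{T\Big(1+\frac hB\Big)}.$$
For the upper bound, only the scheme and the sets $\Theta_u$ need to be public.

**Corollary 3 (No conversation).** In the advice model with $B=0$, the lower bound for $B=1$ remains valid, and
$$R_T\le (K\Lambda)^{C}(1+h)^{1/3}T^{2/3}.$$

Now fix $\Phi$ and $B$, and call a family of teams *efficient* if $\mathrm{poly}(\log N,1/\varepsilon)$ rounds suffice for average regret $\varepsilon$. In both settings above, a family is efficient if and only if $h\le\mathrm{poly}(\log N)$. Proofs are given in the Supplement.

## 4 A lower bound for teams that cannot delegate

We first describe the obstacle to learning. Two players each hold $d$ bits, and the right action depends on the product of one unknown bit from each side.

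**Definition 4 (Needle).** A *needle of order $d$* consists of two players, a map from $\{\pm1\}^d$ into each of their context spaces, fixed contexts for all other players, a function $\chi:A\to\{\pm1\}$, and joint policies $\pi_{ij}$ such that
$$\mathbb E\big[X_iZ_j\,\chi(\pi_{ij}(x))\big]\ge\tfrac12\qquad\text{for all }i,j\le d.$$
Here $X,Z\in\{\pm1\}^d$ are independent and uniform, and they generate the contexts of the two players.

**Theorem 5 (Needles are hard to find).** If the team has a needle of order $d\ge8$, then for every $B\ge0$,
$$R_T\ge\frac1{800}\min\Big\{T,\sqrt{\frac{Td}{B+2\log q}}\Big\}.$$

The next theorem shows that needles are the only obstacle to cheap delegation.

**Theorem 6 (Delegation or needle).** Let $d$ be the largest order of a needle, with $d=0$ if there is none. Then
$$h\le C\kappa\,(d+1)\log^2(qKN).$$

The idea is to merge two moves of a player whenever many of her policies can choose between them independently. Distinctions that survive the merging are cheap to report. If two players could both affect the action inside a merged box, they would form a needle.

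## 5 Efficient learning for teams that delegate

Fix a scheme that attains $h$. For each box $c$, fix an *owner* $u$ and a function $\varphi_c$ with $\Phi(s)=\varphi_c(s_u)$ on $c$.

Once the signatures are announced, the loss of a joint policy splits into one term per player: the loss on the cases that she owns. Each player can estimate her own term for all $N$ policies. This is not enough. Minimizing a sum of private vectors contains set disjointness, which takes $\Omega(N)$ bits (Kalyanasundaram and Schnitger, 1992).

We avoid this problem by letting the players leave their policy spaces. Each player forecasts the signatures and the losses. She follows the chosen joint policy only as far as its block, and within the block she takes the best move under her forecast. Her predicted losses for all $N$ policies then derive from one distribution, which she can communicate by samples.

**Forecasts.** Let $\Theta=\prod_u\Theta_u$ and $\Omega=\Theta\times\{0,1\}^A$. For $\theta\in\Theta$ and $\pi=(f_1,\dots,f_m)$, let $c(\theta,\pi)$ be the box with sides $\theta_u(f_u)$. For $s\in S_u$ and $e\in\mathbb R^A$, put
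$$L^u_{\pi,s}(\theta,e)=\begin{cases}e(\varphi_c(s))&\text{if }u\text{ owns }c=c(\theta,\pi)\text{ and }s\in c_u,\\0&\text{otherwise.}\end{cases}$$
A *forecast* is a distribution $\mu$ on $\Omega$, and $L^u_{\pi,s}(\mu)$ denotes the mean under $\mu$. Given her current signature $\theta_u$, player $u$ predicts the loss
$$v^u_\pi(\mu)=\min_{s\in\theta_u(f_u)}L^u_{\pi,s}(\mu)\in[0,1].$$
A *plan* is a pair $(\mu,\beta)$, where $\beta_\pi$ attains this minimum for each $\pi$.

The team keeps a public distribution $p$ on $\Pi$. Each player keeps private weights $\lambda_0$ and $(\lambda_\pi)_{\pi\in\Pi}$. She draws a random plan such that, for all $\theta'\in\Theta$ and $e\in[0,1]^A$,
$$\mathbb E\Big[\sum_\pi\lambda_\pi\big(v^u_\pi(\mu)-L^u_{\pi,f_u(x_u)}(\theta',e)\big)+\lambda_0\sum_\pi p_\pi\big(L^u_{\pi,\beta_\pi}(\theta',e)-v^u_\pi(\mu)\big)\Big]\le0.\tag{1}$$
Such a random plan exists (Lemma 12). The first sum keeps her predictions below the losses of her actual policies. The second keeps them above the loss that she incurs.

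**Sketches.** Over $n$ rounds we use $\eta=\sqrt{\ln(2N)/n}$ and $J=\lfloor\log(1/\eta)\rfloor$. Sending a forecast to accuracy $\eta$ in every round would be too expensive, so precise versions are sent rarely.

For $l=0,\dots,J$, the player picks a uniform distribution $\mu_l$ on a list of $4^l\lceil\ln(2qN)\rceil$ points of $\Omega$ that matches every $L^u_{\pi,s}(\mu)$ to within $2^{-l}$. She sends $\mu_0$ and independent bits $\zeta_l\sim\mathrm{Ber}(4^{-l})$ for $l=1,\dots,J$. Whenever $\zeta_l=1$, she also sends $\mu_l$ and $\mu_{l-1}$. Everybody can then compute
$$\hat v^u_\pi=v^u_\pi(\mu_0)+\sum_{l=1}^J4^l\zeta_l\big(v^u_\pi(\mu_l)-v^u_\pi(\mu_{l-1})\big).\tag{2}$$

We may assume that the losses $\ell=1-Y$ are binary. Otherwise one player rounds the observed loss at random, without bias, and announces the result.

> **Algorithm DELEGATE**
>
> **Initialization:** $p$ is uniform. Each player sets $\lambda_0=1$ and $\lambda_\pi=1/N$.
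>
> **For each** $t=1,\dots,n$:
>
> 1. Player 1 draws $\pi_t\sim p$ and announces it.
> 2. Each player sees her context, draws a plan satisfying (1) independently of $\pi_t$, and plays $\beta_{\pi_t}$. Let $\bar v^u_\pi=\mathbb E\,v^u_\pi(\mu)$, the mean over this draw.
> 3. After the action, all players announce their signatures $\theta$.
> 4. Player $u$ computes the probability $P_u(a)$, over $\pi_t$ and her plan, that she owns $c(\theta,\pi_t)$ and the action is $a$. She announces $P_u(a_t)$, rounded up to a multiple of $\eta/m$.
> 5. Let $\bar P(a)$ be $\eta$ plus the sum of the rounded $P_u(a)$. All set $\hat\ell(a)=\ell(a)1_{\{a_t=a\}}/\bar P(a)$.
> 6. Each player updates
> $$\lambda_\pi\leftarrow\lambda_\pi\big(1+\eta\bar v^u_\pi-\eta L^u_{\pi,f_u(x_u)}(\theta,\hat\ell)\big),\qquad\lambda_0\leftarrow\lambda_0\big(1+\eta\langle P_u,\hat\ell\rangle-\eta\langle p,\bar v^u\rangle\big).$$
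> 7. Each player sends her sketch. All multiply $p_\pi$ by $\exp(-\frac{\eta}{6m}\sum_u\hat v^u_\pi)$ and renormalize.

**Theorem 7 (Regret and communication of DELEGATE).** Let $n\le T$, and allow the players to talk between rounds. Then they can play $n$ rounds with at most $nH$ bits in total and expected regret at most $\rho\sqrt n$, where
$$H=Cm(h+K)\Lambda^2,\qquad\rho=C(m\Lambda+K)\sqrt\Lambda.$$

With only $B$ bits per round, the team learns from one round in about $1+H/B$. In the other rounds it replays an earlier strategy while it talks.

## 6 Which teams can learn?

### 6.1 Learning who decides

Let the machine's moves be $A\cup\{\mathtt D\}$, where $\mathtt D$ hands the case to the human. A machine policy consists of a deferral rule and a classifier. Let $d^*$ be the dual VC dimension of the deferral rules. This is the largest number of rules on which contexts realize every deferral pattern.

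The scheme of Example 1 and the Sauer–Shelah lemma give $h\le d^*\log(N+1)$. For halfspaces in $\mathbb R^k$ we have $d^*\le k+1$. For fixed $K$, the deferral rule, the classifier and the human's policy can therefore be learned simultaneously with regret $\tilde O(\sqrt{T(1+k/B)})$. The classifiers and the human's policies may be arbitrary, may use private information, and need never be disclosed.

### 6.2 Voting and other ways of combining opinions

Suppose that three players vote by majority, and that each uses both votes. Given any one vote, the outcome still depends on both others. Hence at least two players need singleton blocks. The committee is efficient exactly when all members but one can briefly list the votes of all their policies.

More generally, suppose that $\Phi$ depends on at least two players. The proof of Theorem 6 shows that some difference of the form (5) is then nonzero. Give each of the two players involved $n$ policies that choose independently between her two moves. This creates a needle of order $n$ with $N=n^2$. Thus *a rule is efficient for all policy spaces if and only if a single player determines the action.*

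Treatment recommendations with $\mathcal R=A=\{0,1\}$ are one such non-dictatorial rule. There the needle gives the polynomial growth conjectured by Bordt and von Luxburg. The logarithmic factor in their conjecture is below the resolution of our bounds.

### 6.3 What has to be transparent?

Theorem 2 requires the sets of signatures to be public. Without this, small delegation complexity does not help.

**Proposition 8 (Opacity can be worse than private information).** For each $n\ge8$ there is a family of advice models with $M=K=2$, at most $n$ policies per player and $h\le\log(100n^2)$, with the following property. Suppose that both players see the same context, but each knows only her own policy space. Then for $T\le n/(B+4)$, every algorithm has regret at least $T/300$ on some instance in the family.

With public policy spaces and private contexts, the same teams reach any constant average regret in $\mathrm{poly}(\log n)$ rounds.

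## 7 Related Literature

The closest work is Bordt and von Luxburg (2022). Their bounds for general problems are worst-case over policy spaces, and their lower bound fixes the human's behaviour. Team decision theory goes back to Marschak and Radner (1972). Learning to defer usually treats the human as a given predictor (Madras et al., 2018; Mozannar and Sontag, 2020). Collina et al. (2025) aggregate private features under a weak learning condition, and Ananthakrishnan et al. (2026) give decentralized algorithms for assistance games. These works do not characterize the policy spaces that a team can learn.

Dual VC dimension governs one-way communication under product distributions (Kremer et al., 1999) and the length of universal representations (Hu et al., 2026). There, a single party describes her input for a whole class of functions. Section 6.1 shows that a team may need far less.

Our lower bound belongs to the literature on distributed correlation estimation (Hadar et al., 2019; Sahasranand and Tyagi, 2020; Tan and Han, 2026). Lemma 9 is an entropy analogue of the correlation inequality of Chakrabarti and Regev (2012). It yields a bound like that of Hadar et al., with information measured under the independent distribution. Averaging this information over coordinates follows the direct-sum approach of Braverman et al. (2016). The counting argument in Lemma 11 is that of Alon et al. (1997).

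The algorithm combines several known ideas. Forecasts that are unbiased for downstream best responses, and their construction by a minimax argument, appear in Zhao et al. (2021) and Noarov et al. (2023). Step 5 uses implicit exploration (Neu, 2015), and Step 6 uses the Prod update (Cesa-Bianchi et al., 2007). Estimator (2) is randomized multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015).

## 8 Discussion

**What members must explain.** The designer of a team has to find a scheme with short signatures. Members must be able to say how their policies would route a case and which options they would leave to its owner. They need not explain the choices that they make as owners.

**Sharpness.** Our bounds differ by powers of $\Lambda$ and of the parameters $m,q,K$ of the interaction. They say little when messages come from exponentially large sets, as with images or free text.

**Distributions.** The characterization concerns guarantees for all distributions. A team with large $h$ may still learn quickly on a benign distribution, for instance one that satisfies policy space independence.

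**Idealized players.** We count rounds and bits, and we make no claim of computational efficiency. The lower bound applies to players with limited abilities too. The upper bound describes what ideal players can achieve.

# Supplement

## A Proofs

### A.1 An inequality for product distributions

Divergence and mutual information are measured in nats.

**Lemma 9.** Let $\mu,\nu$ be distributions on $\{\pm1\}^T$, and let $U$ be uniform. Let $0<\Delta\le1/8$ and $\gamma=\operatorname{artanh}\Delta$. Then
$$\ln\mathbb E_{x\sim\mu,\,w\sim\nu}\prod_t(1+\Delta x_tw_t)\ \ge\ \gamma\langle\mathbb E_\mu x,\mathbb E_\nu w\rangle-10\Delta^2\big(\mathrm{KL}(\mu\|U)+\mathrm{KL}(\nu\|U)\big).$$

*Proof.* Put $\alpha_t=\mathbb E_\mu[x_t\mid x_{<t}]$ and $\xi_t=x_t-\alpha_t$. Define $\alpha_t'$ and $\xi_t'$ from $w$ and $\nu$ in the same way, and let $r_t=\alpha_t^2+\alpha_t'^2$. Define a coupling $Q$ sequentially by
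$$Q(x_t,w_t\mid\text{past})=\mu(x_t\mid x_{<t})\,\nu(w_t\mid w_{<t})\,(1+\Delta\xi_t\xi_t').$$
The last factor is at least $1/2$. Summing over $w_t$ leaves $\mu(x_t\mid x_{<t})$, and symmetrically for $x_t$. So $Q$ has marginals $\mu$ and $\nu$. By Jensen's inequality, the left side of the lemma is at least
$$\sum_t\mathbb E_Q\big[\ln(1+\Delta x_tw_t)-\ln(1+\Delta\xi_t\xi_t')\big].\tag{3}$$

*One step.* Condition on the past and drop the index $t$. Let
$$I=\tfrac12\ln(1-\Delta^2)+\gamma\Delta=\sum_{k\ge2\text{ even}}\frac{\Delta^k}{k(k-1)}.$$
We have $\ln(1+\Delta xw)=\frac12\ln(1-\Delta^2)+\gamma xw$ and $\mathbb E_Q[xw]=\alpha\alpha'+\Delta(1-\alpha^2)(1-\alpha'^2)$. Since $\gamma\le2\Delta$,
$$\mathbb E_Q\ln(1+\Delta xw)\ge I+\gamma\alpha\alpha'-2\Delta^2r.$$
Expanding $(1+z)\ln(1+z)$ gives
$$\mathbb E_Q\ln(1+\Delta\xi\xi')=\sum_{k\ge2}\frac{(-\Delta)^k}{k(k-1)}\,\mathbb E\xi^k\,\mathbb E\xi'^k,$$
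where $\mathbb E\xi^k=\frac12(1-\alpha^2)[(1-\alpha)^{k-1}+(-1)^k(1+\alpha)^{k-1}]$. For even $k$ this moment lies in $[0,1+2^{k-2}\alpha^2]$. For odd $k$ its absolute value is at most $2^{k-2}|\alpha|$. Hence
$$|\mathbb E\xi^k\,\mathbb E\xi'^k|\le1_{\{k\text{ even}\}}+2\cdot4^{k-2}r.$$
As $4\Delta\le1$ and $\sum_{k\ge2}1/(k(k-1))=1$, the series is at most $I+2\Delta^2r$. Therefore (3) is at least
$$\sum_t\big(\gamma\,\mathbb E_Q[\alpha_t\alpha_t']-4\Delta^2\,\mathbb E r_t\big).\tag{4}$$

*Decoupling.* Take any functions $F(x)$ and $G(w)$. Their martingale expansions are $F=\mathbb EF+\sum_sF_s(x_{<s})\xi_s$ and $G=\mathbb EG+\sum_sG_s(w_{<s})\xi_s'$. Under $Q$, both $\xi_s$ and $\xi_s'$ have mean zero given the joint past. Thus
$$|\mathrm{Cov}_Q(F,G)|=\Delta\Big|\sum_s\mathbb E_Q\big[F_sG_s(1-\alpha_s^2)(1-\alpha_s'^2)\big]\Big|\le\frac\Delta2(\mathrm{Var}F+\mathrm{Var}G).$$
With $F=\alpha_t$ and $G=\alpha_t'$, this gives $\mathbb E_Q[\alpha_t\alpha_t']\ge\mathbb Ex_t\,\mathbb Ew_t-\frac\Delta2\mathbb Er_t$. So (4) is at least $\gamma\langle\mathbb Ex,\mathbb Ew\rangle-5\Delta^2\sum_t\mathbb Er_t$. The chain rule and Pinsker's inequality give $\sum_t\mathbb E\alpha_t^2\le2\,\mathrm{KL}(\mu\|U)$, and likewise for $\nu$. ∎

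### A.2 Proof of Theorem 5

**Lemma 10.** Let $d\ge8$, $B'>0$ and $\Delta=\frac1{100}\min\{1,\sqrt{d/(TB')}\}$. Let $X,Z\in\{\pm1\}^{T\times d}$ be independent and uniform. Under $\mathbb P_{ij}$, let $b_1,\dots,b_T\in\{\pm1\}$ be conditionally independent with means $\Delta X_{ti}Z_{tj}$.

One party holds $(X,b)$ and another holds $(Z,b)$. They run a deterministic protocol that has at most $2^{TB'}$ transcripts $\tau$ for each $b$. Then for every $t$ and every function $\psi(\tau,b)\in\{\pm1\}$,
$$\frac1{d^2}\sum_{i,j}\mathbb E_{ij}[\psi X_{ti}Z_{tj}]\le\frac14.$$

*Proof.* Let $W$ have rows $b_sZ_s$. Under $\mathbb P_{ij}$, the vector $b$ is uniform and independent of $(X,W)$, so we fix $b$. The pair $(X,W)$ has density $\prod_s(1+\Delta X_{si}W_{sj})$ with respect to the uniform law $\mathbb P_0$.

Write $X^i,W^j$ for columns, and let $\tau'=(\tau,X_{ti},W_{tj})$. The inputs that produce a given $\tau'$ form a product set. Under $\mathbb P_0$ and given $\tau'$, the columns $X^i$ and $W^j$ are therefore independent, say with laws $\mu$ and $\nu$. The ratio $\mathbb P_{ij}(\tau')/\mathbb P_0(\tau')$ is exactly the expectation in Lemma 9.

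Average that lemma over $\tau'\sim\mathbb P_0$. The inner product averages to $\mathbb E_0\langle X^i,W^j\rangle=0$. With information computed under $\mathbb P_0$, we obtain
$$\mathrm{KL}(\mathbb P_0^{\tau'}\|\mathbb P_{ij}^{\tau'})\le10\Delta^2\big(I(X^i;\tau')+I(W^j;\tau')\big)\le10\Delta^2\big(I(X^i;\tau)+I(W^j;\tau)+4\ln2\big).$$
The $2d$ columns are independent under $\mathbb P_0$. Their informations with $\tau$ thus sum to at most the entropy of $\tau$, which is at most $TB'\ln2$. The divergence, averaged over $(i,j)$, is then at most $7\Delta^2(TB'/d+4)\le0.0035$.

The statistic $\psi X_{ti}Z_{tj}$ is a function of $\tau'$. By the inequalities of Pinsker and Jensen, its means under $\mathbb P_{ij}$ and $\mathbb P_0$ differ on average by at most $\sqrt{0.007}<1/8$. Under $\mathbb P_0$, its average mean is at most
$$\mathbb E\Big|\frac1d\sum_iX_{ti}\Big|\cdot\mathbb E\Big|\frac1d\sum_jZ_{tj}\Big|\le\frac1d\le\frac18.\qquad∎$$

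*Proof of Theorem 5.* Put $B'=B+2\log q$. Let $\mathcal D_{ij}$ generate the contexts of the needle from $(X_t,Z_t)$, with rewards $Y_t(a)=(1+b_t\chi(a))/2$. Policy $\pi_{ij}$ has expected reward at least $1/2+\Delta/4$.

Fix all randomness of the algorithm. The other players have constant contexts, so their behaviour is determined by $b$ and the public record. The interaction is therefore a protocol as in Lemma 10. Since $a_t$ is a function of $(X,Z,b_{<t})$, the expected reward in round $t$ is
$$\tfrac12+\tfrac\Delta2\,\mathbb E_{ij}[\chi(a_t)X_{ti}Z_{tj}].$$
On average over $(i,j)$ this is at most $1/2+\Delta/8$. Now average over the algorithm's randomness and sum over $t$. Some $\mathcal D_{ij}$ causes regret at least $T\Delta/8$. ∎

### A.3 Proof of Theorem 6

The number $d$ is finite: by Parseval's identity, one joint policy serves at most four pairs $(i,j)$. Say that a set $F\subseteq S^n$ *shatters* a pair $\{r,r'\}$ of distinct symbols if its projection to some $d+1$ coordinates contains $\{r,r'\}^{d+1}$.

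**Lemma 11.** Let $|S|\le q$, and let $F\subseteq S^n$ be nonempty. Let $\mathcal L$ be a set of pairs, none of them shattered by $F$. Suppose that any two vectors of $F$ show a pair from $\mathcal L$ in some coordinate. Then
$$\log|F|\le(q^2d+1)\log^2(2nq^2).$$

*Proof.* A *cube* of $F$ is a set of coordinates, with a pair from $\mathcal L$ for each, such that $F$ realizes all combinations. Each pair occurs at most $d$ times in a cube. With $D=2nq^2$, the number $\sigma(F)$ of cubes is therefore at most $D^{q^2d}$.

We show by induction that $|F|\ge D^k$ implies $\sigma(F)\ge2^k$. For $k=0$, take the empty cube. For $k\ge1$, form at least $|F|/3$ disjoint couples of vectors. Assign to each couple a coordinate and the pair from $\mathcal L$ that it shows there. There are at most $nq^2/2$ possible assignments, so at least $|F|/D$ couples share one, say $(i,\{r,r'\})$.

This gives subsets $F',F''$ of size at least $D^{k-1}$, on which coordinate $i$ equals $r$ and $r'$, respectively. None of their cubes uses $i$, and every cube common to both extends by $(i,\{r,r'\})$ to a further cube of $F$. Hence $\sigma(F)\ge\sigma(F')+\sigma(F'')\ge2^k$.

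It follows that $\lfloor\log|F|/\log D\rfloor\le q^2d\log D$, which implies the claim. ∎

*The scheme.* Join two used moves of player $u$ by an edge if her advice vectors $(f(x_u))_{f\in\Pi_u}$ shatter that pair. Take the connected components as blocks.

Let $E(s)\in\mathbb R^A$ be the basis vector of the action $\Phi(s)$. Consider an edge $\{r,r'\}$ of one player and an edge $\{s,s'\}$ of another. Fix used moves for everybody else, and put
$$\delta=E(r,s)-E(r,s')-E(r',s)+E(r',s').\tag{5}$$
Suppose that $\delta\ne0$. Its entries are integers that sum to zero, so some $\chi:A\to\{\pm1\}$ has $\langle\chi,\delta\rangle\ge2$. Use the shattering policies and contexts for the two players. For the others, use policies and contexts that produce the fixed moves. The correlation in Definition 4 is then $\langle\chi,\delta\rangle/4\ge1/2$. This is a needle of order $d+1$, a contradiction.

So $\delta=0$ along edges. Summing along paths shows that $\delta=0$ for all choices of moves within a box. Within a box, the change in $E$ caused by one player's switch is therefore independent of the other players' moves.

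If $\Phi$ depended on two players in the box, we would find four basis vectors $e,\ e+y,\ e+y',\ e+y+y'$ with $y,y'\ne0$. The outer two have the same sum as the inner two. For basis vectors this forces $e\in\{e+y,e+y'\}$, which is impossible. Hence the blocks form a delegation scheme.

*Its cost.* Choose one advice vector for each signature of player $u$. Any two of them show moves from different components in some coordinate, and such pairs are not shattered. Lemma 11 gives $\log|\Theta_u|\le(q^2d+1)\log^2(2Nq^2)$. Summing over $u$ proves the theorem with $\kappa=mq^2$.

*The advice model.* Keep the machine's blocks. They cost at most $(M^2d+1)\log^2(2NM^2)$. Fix a spanning forest of the machine's graph. The *reaction* of a table $s\in A^{\mathcal R}$ on a forest edge $(r,r')$ is $E(r,s)-E(r',s)$. It takes at most $K^2$ values. Put two tables in the same block if all their reactions agree.

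Consider a box. If all reactions within the machine's component vanish, each table is constant on that component, and the human alone determines the action. Otherwise, a nonzero reaction identifies the table's values at both ends of its edge, and the remaining reactions identify its values on the whole component. Then the machine alone determines the action. So this is a delegation scheme.

Fix a forest edge, and consider the vectors that list the reactions of all human policies at a context. Suppose that they shatter two values $y\ne y'$. Then the construction above, with $\delta=y-y'$, gives a needle of order $d+1$. So no pair is shattered, and Lemma 11 bounds the logarithm of the number of these vectors by $(K^4d+1)\log^2(2NK^4)$. There are fewer than $M$ forest edges. This proves the theorem with $\kappa=M^2K^4$. ∎

### A.4 Proof of Theorem 7

**Lemma 12.** For all nonnegative weights, all $p$ and all $x_u$, some finitely supported distribution over plans satisfies (1).

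*Proof.* The bracket in (1) is affine in $e$, so it suffices to consider $(\theta',e)\in\Omega$. For each plan, the bracket is then a vector $G\in\mathbb R^\Omega$. The set of plans is compact and $G$ is continuous on it. Hence the convex hull of these vectors is compact.

Suppose that this hull misses the nonpositive orthant. By strict separation, some distribution $\mu$ on $\Omega$ has $\langle\mu,G\rangle>0$ for every plan. Take a plan whose forecast is this $\mu$. Under $\mu$, the first sum in (1) has nonpositive mean, because $f_u(x_u)\in\theta_u(f_u)$. The second sum has mean zero, by the definition of $\beta$. This is a contradiction. ∎

The choice depends on $x_u$ only through its advice vector, and the algorithm has finitely many possible states. So no measurability issue arises.

**Lemma 13.** Let $\eta\le1/2$. The distributions $\mu_l$ exist, and given $\mu$,
$$|\mathbb E\hat v^u_\pi-v^u_\pi(\mu)|\le2\eta,\qquad\mathbb E(\hat v^u_\pi)^2\le1+9J,\qquad|\hat v^u_\pi|\le6/\eta.$$

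*Proof.* Sample the list from $\mu$. By Hoeffding's inequality, each of the at most $qN$ constraints fails with probability at most $2(2qN)^{-2}$. So a valid list exists.

Consequently $|v^u_\pi(\mu_l)-v^u_\pi(\mu)|\le2^{-l}$, and the $l$-th difference in (2) has absolute value at most $3\cdot2^{-l}$. The mean of (2) telescopes to $v^u_\pi(\mu_J)\in[0,1]$, and $2^{-J}\le2\eta$. The $l$-th summand has variance at most $9$ and absolute value at most $3\cdot2^l$. The claims follow by independence and $2^J\le1/\eta$. ∎

*Proof of Theorem 7.* If $\eta>1/2$, any fixed joint policy has regret at most $n\le2\sqrt{n\ln(2N)}$. So assume $\eta\le1/2$.

Let $\mathbb E_t$ condition on $(x_t,\ell_t)$ and on everything before the draw of $\pi_t$. We omit the index $t$ where possible. The moves played lie in the box $c(\theta,\pi_t)$, so $P=\sum_uP_u$ is the conditional law of $a_t$. Moreover, $P+\eta\le\bar P\le P+2\eta$. Thus $\tilde\ell=\mathbb E_t\hat\ell=\ell P/\bar P$ lies in $[0,1]^A$, and
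$$\langle P,\ell\rangle\le\langle P,\tilde\ell\rangle+2\eta K.\tag{6}$$

*The private weights stay small.* Fix a player $u$. For every $e$ we have $\sum_\pi p_\pi\mathbb E\,L^u_{\pi,\beta_\pi}(\theta,e)=\langle P_u,e\rangle$. So the conditional expected change of $\lambda_0+\sum_\pi\lambda_\pi$ is $\eta$ times the left side of (1) at $(\theta,\tilde\ell)$, which is nonpositive. The total weight starts at $2$. All weights stay positive, since $\eta\hat\ell<1$ and $\eta\le1/2$. By Jensen's inequality, every final weight satisfies $\mathbb E\ln\lambda\le\ln2$.

*Predictions cover the incurred loss.* Both $\langle P_u,\hat\ell\rangle$ and $\langle p,\bar v^u\rangle$ lie in $[0,1]$. Apply $\ln(1+z)\ge z-z^2$, valid for $|z|\le1/2$, to the updates of $\lambda_0$. This gives
$$\mathbb E\sum_t\big(\langle P_u,\tilde\ell\rangle-\langle p,\bar v^u\rangle\big)\le\frac{\ln2}\eta+\eta n\le2\eta n.\tag{7}$$

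*Predictions do not exceed the loss of any policy.* Fix $\pi$ and put $z=\eta L^u_{\pi,f_u(x_u)}(\theta,\hat\ell)$. Then $z=0$ unless $u$ owns $c(\theta,\pi)$, $a_t=\pi(x_t)$ and $\ell(a_t)=1$. In that case $z=\eta/\bar P(a_t)$, and
$$\ln(1-z)\ge-\frac z{1-z}\ge-\frac{\eta}{P(a_t)}.$$
Hence $\mathbb E_t\ln(1-z)\ge-\eta L^u_{\pi,f_u(x_u)}(\theta,\ell)$. Also $1+\eta\bar v^u_\pi-z\ge(1+\eta\bar v^u_\pi)(1-z)$ and $\ln(1+\eta\bar v^u_\pi)\ge\eta\bar v^u_\pi-\eta^2$. Since $\lambda_\pi$ starts at $1/N$,
$$\mathbb E\sum_t\big(\bar v^u_\pi-L^u_{\pi,f_u(x_u)}(\theta,\ell)\big)\le\frac{\ln(2N)}\eta+\eta n=2\eta n.\tag{8}$$

*The public weights find a good prediction.* Let $\hat v=\sum_u\hat v^u$, $\bar v=\sum_u\bar v^u$ and $\eta'=\eta/(6m)$. By Lemma 13, $\eta'|\hat v_\pi|\le1$. The usual analysis of exponential weights, with $e^{-z}\le1-z+z^2$ for $|z|\le1$, gives
$$\sum_t\big(\langle p,\hat v\rangle-\hat v_\pi\big)\le\frac{\ln N}{\eta'}+\eta'\sum_t\langle p,\hat v^2\rangle.$$
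Lemma 13 also gives $|\mathbb E_t\hat v_\pi-\bar v_\pi|\le2m\eta$ and $\mathbb E_t\hat v_\pi^2\le m^2(1+9J)$ for every $\pi$. Therefore
$$\mathbb E\sum_t\big(\langle p,\bar v\rangle-\bar v_\pi\big)\le(11+2J)m\eta n.\tag{9}$$

Every box has one owner, so $\sum_uL^u_{\pi,f_u(x_u)}(\theta,\ell)=\ell(\pi(x))$. Sum (7) and (8) over $u$, and combine with (6) and (9). The regret is at most
$$\big((15+2J)m+2K\big)\sqrt{n\ln(2N)}.$$

*Communication.* Apart from the lists, a round takes $O(h+m\Lambda)$ bits. Each point of a list takes $\lceil h\rceil+K$ bits.

For a fixed player and level $l$, the number of rounds with $\zeta_l=1$ is binomial with mean $n4^{-l}$. By the Chernoff bound, it exceeds $6n4^{-l}+\log(mn^2)$ with probability at most $1/(mn^2)$. Since $J\le n$, with probability at least $1-1/n$ no such count is exceeded. As $4^J\le2n$, each player then sends $O(n\Lambda^2)$ points in total, which fits the budget $nH$.

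If the budget is about to run out, the players stop talking and follow a fixed joint policy. This adds at most $1$ to the expected regret. ∎

### A.5 Proof of Theorem 2 and Corollary 3

*Replay.* The strategy of round $t$ of DELEGATE consists of $\pi_t$ and the current weights. It is fixed before $x_t$ is drawn, and the players can later apply it to fresh contexts without talking. At the end of a run, let Player 1 announce a uniformly random $t\le n$. We include these bits in the budget. By Theorem 7, replaying the selected strategy has expected regret at most $\rho/\sqrt n$ per round.

*Upper bound.* Let $g=\lceil H/B\rceil+3$. If $T<g$, the regret is at most $T\le\sqrt{gT}$. Otherwise, play epochs $k=0,\dots,k^*$ of length $2^kg$, for as long as complete epochs fit.

Epoch $k$ contains the $n=2^k$ rounds of a new run of DELEGATE. Its other rounds carry the $n+1$ stretches of conversation, which need at most $nH/B+n+1\le n(g-1)$ rounds. In these other rounds the team replays the strategy selected in the previous epoch, or an arbitrary one if $k=0$. After the last epoch it replays the last selected strategy.

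The strategy selected in epoch $k$ is used on a deterministic number of fresh contexts, at most $2^{k+1}g$. Since $2^{k^*}g\le T$, the regret is at most
$$g+\sum_{k\le k^*}(1+2g)\rho\,2^{k/2}=O\big(\rho\sqrt{gT}\big).$$
Finally, $g=O(mK\Lambda^2(1+h/B))$ and $\rho=O(mK\Lambda^{3/2})$. All public computations use only the scheme and the sets $\Theta_u$.

*Lower bound.* Fix a context on which two joint policies take different actions, and give all other actions reward zero. This is a two-armed Bernoulli bandit, whose minimax regret is $\Omega(\sqrt T)$ (Auer et al., 2002).

If $d<8$, Theorem 6 gives $h=O(\kappa\Lambda^2)$, so this bound suffices. If $d\ge8$, Theorem 6 gives $d=\Omega(h/(\kappa\Lambda^2))$. Since $B+2\log q\le3B\Lambda$, the larger of the two-armed bound and the bound of Theorem 5 proves the claim.

*Corollary 3.* Removing conversation cannot reduce the minimax regret. For the upper bound, the machine can send a bit through its recommendation, and the human can send a bit through her action. Each bit takes one round and costs regret at most $1$.

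Run DELEGATE once in this way with $n=\lceil(\rho T/H)^{2/3}\rceil$, and then replay. The regret is at most $nH+\rho\sqrt n+\rho T/\sqrt n$. If the run does not fit into $T$ rounds, the regret is at most $T\le n(H+1)$. For $\rho T\ge H$, both bounds are $O(H^{1/3}(\rho T)^{2/3})$. For $\rho T<H$, so is the trivial bound $T$. ∎

### A.6 Proof of Proposition 8

Let $\mathcal R=A=\{\pm1\}$, and let both context spaces be $\{1,\dots,100n^2\}$. For each context $w$, draw independent uniform vectors $X(w),Z(w)\in\{\pm1\}^n$. The policies are $f_i(w)=X_i(w)$ and $g_j(r,w)=rZ_j(w)$. Singleton blocks for the machine and one block for the human form a scheme, so $h\le\log(100n^2)$.

Put $\Delta=1/100$. Under $\mathcal D_{ij}$, both players see the same uniform $w$. The label $b\in\{\pm1\}$ has mean $\Delta X_i(w)Z_j(w)$, and $Y(a)=(1+ab)/2$. The pair $(f_i,g_j)$ earns $(1+\Delta)/2$.

Since $T\le n$, some context repeats with probability at most $1/100$. Condition on a sequence of distinct contexts, on the table entries of all other contexts, and on the algorithm's randomness. The remaining entries are uniform, and each player knows only her own. Lemma 10 applies with $d=n$ and $B'=B+4$.

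On average over the tables and over $(i,j)$, the regret per round is therefore at least
$$\frac\Delta2\Big(1-\frac14-\frac1{100}\Big)\ge\frac1{300}.$$
Some choice of tables and of $(i,j)$ gives total regret at least $T/300$. ∎
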